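# Multidimensional Wavelet Frames from Rough Mother Wavelets: Critical Smoothness and Its Dependence on the Dilation

Claude

*Autonomous unpublished manuscript*

## Abstract

Daubechies' criterion and its multidimensional extension say that a wavelet generates a frame for all small translation steps if its Calderón sum is bounded above and below and its Fourier transform decays fast enough. We determine how little regularity this conclusion needs for a localized wavelet with a single dilation parameter $a>1$, in every dimension.

Suppose the wavelet has compact support, bounded and nondegenerate Calderón sum, and $L^p$ modulus of continuity $O((\log 1/t)^{-\gamma})$. For $2<p\le\infty$ and almost every $a$, the conclusion holds when $\gamma>1/4$ and can fail when $\gamma<1/4$. For algebraic $a$, the critical exponent is $1/2$. For $p=2$, it is $1/2$ for every $a$. The endpoints are not decided.

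The sufficient conditions also allow unbounded support. They carry over to multi-scaling frames generated by finite sums of tensor products.

## 1 Introduction

Wavelet networks use dilations and translations of one function, and their approximation theory rests on these forming a frame. Daubechies [3] gave a sufficient condition in one dimension. Theorem 1 of the thesis [1] (see also Kugarajah and Zhang [2]) extends it to $\mathbb R^n$. Two of its three hypotheses bound the Calderón sum, and such bounds are known to be necessary [5, 6]. The third forces $\hat\psi(\xi)=O(|\xi|^{-n-\epsilon})$. We ask how far this third hypothesis can be weakened.

Casazza and Christensen [4], and later Lemvig and van Velthoven [5], sharpened Daubechies' estimates. Their criteria still require absolute summability of the aliasing terms. Han [7], Jia [8], and Bui and Laugesen [9] obtained upper frame bounds under weak smoothness or decay assumptions of power type. Below the power scale, the natural guess comes from lacunary series of dilated functions, where the critical modulus is $(\log 1/t)^{-1/2}$ (Gaposhkin [11], Berkes [12]).

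We show that this guess is right for algebraic dilations. For almost every dilation, however, the exponent drops to $1/4$ once the modulus is measured in $L^p$ with $p>2$. To our knowledge, neither the exponent $1/4$ nor this dependence on the dilation has appeared before.

Section 2 states the results. Section 3 relates them to existing methods, and Section 4 lists what remains open. The proofs are in Appendix A.

## 2 Multidimensional Wavelet Frames

### 2.1 Wavelet families and frames

We write $e(t)=e^{2\pi it}$ and $\hat g(\xi)=\int g(x)e(-x\cdot\xi)\,dx$. For $\psi\in L^2(\mathbb R^n)$, $a>1$ and $b>0$, let
$$\Psi(a,b)=\{\psi_{j,k}(x)=a^{jn/2}\psi(a^jx-bk):\ j\in\mathbb Z,\ k\in\mathbb Z^n\}.$$
Let $A_b$ and $B_b$ be the infimum and supremum of $\sum_{j,k}|\langle f,\psi_{j,k}\rangle|^2$ over $\|f\|_2=1$. The family is a *frame* if $A_b>0$ and $B_b<\infty$. The *Calderón sum* is
$$G_\psi(\xi)=\sum_{j\in\mathbb Z}|\hat\psi(a^j\xi)|^2 .$$
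Its essential infimum and supremum are denoted by $m(\psi,a)$ and $M(\psi,a)$.

**Definition.** For $2\le p\le\infty$, put $\|g\|_{(p)}=\sum_{z\in\mathbb Z^n}\|g\|_{L^p(z+[0,1)^n)}$. For $\gamma>0$, let $\Lambda_{p,\gamma}$ be the Banach space with norm
$$\|g\|_{(p)}+\sup_{0<|y|\le1/2}\big(\log 1/|y|\big)^{\gamma}\,\|g(\cdot+y)-g\|_{(p)} .$$

A compactly supported $g\in L^p$ belongs to $\Lambda_{p,\gamma}$ exactly when its $L^p$ modulus of continuity is $O((\log1/t)^{-\gamma})$.

The dilation enters through the number of scales at which one frequency can be aliased.

**Definition.** For integers $1\le W\le L$, let
$$N_a(W,L)=\sup_{t\in\mathbb R}\#\{j\in\mathbb Z\cap[W,2W):\ |t-a^jk|\le1\text{ for some integer }k,\ 0<|k|\le e^L\}.$$
Let $\mathcal A$ be the set of $a>1$ such that, for every $\epsilon>0$, we have $N_a(W,L)\le C_{a,\epsilon}L^{1+\epsilon}/W$ for all $1\le W\le L$.

### 2.2 Single-scaling wavelet frames

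**Theorem 1.** *Let $a>1$ and $\psi=\psi_0+\psi_1$. Suppose that $\psi_0\in L^2(\mathbb R^n)$ satisfies $\hat\psi_0(\xi)=O(|\xi|^{-n/2-\delta})$ at infinity for some $\delta>0$, and that $\psi_1\in\Lambda_{p,\gamma}$, where either*

1. *$p\ge2$ and $\gamma>1/2$; or*
2. *$p>2$, $\gamma>1/4$ and $a\in\mathcal A$.*

*If*
$$m(\psi,a)>0\quad\text{and}\quad M(\psi,a)<\infty,\tag{2.1}$$
*then there is $b_0>0$ such that $\Psi(a,b)$ is a frame of $L^2(\mathbb R^n)$ for every $b\in(0,b_0)$. Moreover,*
$$\lim_{b\to0}b^nA_b=m(\psi,a),\qquad \lim_{b\to0}b^nB_b=M(\psi,a).$$

The case $\psi_1=0$ contains Theorem 1 of [1]. Indeed, condition (2.4) there bounds $|\hat\psi(\omega)\hat\psi(\omega+\eta)|$ by $C|\eta|^{-n(1+\epsilon)}$, and we may fix $\omega\neq0$ with $\hat\psi(\omega)\ne0$. The proof of Theorem 1 is in Appendices A.1 and A.2.

**Theorem 2.** *For almost every $a>1$ there is a constant $C_a$ such that*
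$$N_a(W,L)\le C_a\,\frac LW\,\log^3(2W)\qquad(1\le W\le L).$$
*In particular, $\mathcal A$ has full measure in $(1,\infty)$.*

The exceptional set is therefore independent of $\psi$, $p$, $\gamma$ and $n$. The proof is in Appendix A.3.

### 2.3 Multi-scaling wavelet frames

For $j\in\mathbb Z^n$, let $D_j=\operatorname{diag}(a^{j_1},\dots,a^{j_n})$. Let $T=\operatorname{diag}(b_1,\dots,b_n)$ with all $b_i>0$.

**Corollary.** *Let $\psi$ be a finite sum of tensor products of functions of one variable. Suppose each factor has a bounded Calderón sum and a decomposition as in case 1 or case 2 of Theorem 1. If $\operatorname{ess\,inf}_\xi\sum_j|\hat\psi(D_j\xi)|^2>0$, then*
$$\{(\det D_j)^{1/2}\psi(D_jx-Tk):\ j,k\in\mathbb Z^n\}$$
*is a frame of $L^2(\mathbb R^n)$ whenever $\max_i b_i$ is small enough.*

The proof is at the end of Appendix A.2.

### 2.4 Construction of frames and necessary conditions

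#### 2.4.1 One-dimensional and radial frames

If $\psi\in L^2$ has compact support and integral zero, then $M(\psi,a)<\infty$, as shown in Appendix A.4. Suppose also that $\psi\neq0$, and that $n=1$ or $\psi$ is radial. By analyticity, $\hat\psi$ has no zero in a punctured neighbourhood of the origin, so $m(\psi,a)>0$.

Thus, for almost every $a$, *every* such function in $\Lambda_{p,\gamma}$ with $p>2$ and $\gamma>1/4$ generates frames for all small $b$.

#### 2.4.2 Necessary conditions

Neither exponent in Theorem 1 can be lowered.

**Theorem 3.** *Let $n\ge1$, $a>1$ and $\gamma>0$. Assume one of the following:*

1. *$p=\infty$ and $\gamma<1/4$;*
2. *$p=\infty$, $\gamma<1/2$, and $a$ is algebraic or belongs to a certain residual subset of $(1,\infty)$;*
3. *$p=2$ and $\gamma<1/2$.*

*Then there is a real $\psi\in\Lambda_{p,\gamma}$, supported in $[-1,1]^n$, with integral zero and satisfying (2.1), such that $B_b=\infty$ for every rational $b>0$.*

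The proof is in Appendix A.4. Since $\Lambda_{\infty,\gamma}\subset\Lambda_{p,\gamma}$, the critical values of $\gamma$ are as follows.

| Dilation | $p=2$ | $2<p\le\infty$ |
|---|---|---|
| almost every $a$ | $1/2$ | $1/4$ |
| algebraic $a$, and a residual set of $a$ | $1/2$ | $1/2$ |
| arbitrary $a$ | $1/2$ | in $[1/4,1/2]$ |

## 3 Connection to Existing Methods

If no positive integer power of $a$ is rational, the sufficient conditions in [1–5] all require convergence of $\sum_k|\hat\psi(\xi)\hat\psi(\xi+k/b)|$. For a nonzero compactly supported $\psi$, this makes $\sum_k\psi(x+bk)e(-bk\cdot\xi)$ continuous in $x$ for almost every $\xi$, and hence makes $\psi$ continuous. Theorem 1 allows discontinuous and unbounded wavelets. The dual Gramian characterization of Ron and Shen [15] concerns integer dilations, for which Theorem 3 rules out exponents below $1/2$.

We treat the high-frequency part of $\psi$ as a perturbation with small upper frame bound. Benavente et al. [10] use this idea under the assumption $\hat\psi(\xi)=O(|\xi|^{-1-\epsilon})$. Grouping the frequencies into long blocks, as in the theory of lacunary series [11], reduces the problem to $L$ consecutive scales. The trivial bound $O(L)$ for these scales gives case 1 of Theorem 1, which needs no new idea. Case 2 rests on the new bound $O(L^{1/2+\epsilon})$.

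Theorem 2 is a statement about simultaneous approximation to powers of a typical number, with the number of powers tending to infinity. Its proof uses the chains of sublattices of Kleinbock and Margulis [13] and discriminant estimates in the tradition of Mahler and Sprindžuk [14]. The additional step is a bound on how many zeros of the relevant polynomials can cluster. It makes the exceptional sets small enough to sum over all choices of powers. The examples for $p=\infty$ use the bounded Riesz products of Salem and Zygmund (see [16]).

## 4 Conclusions and Future Directions

Within the spaces $\Lambda_{p,\gamma}$, the critical exponent is now known for almost every dilation and for every algebraic one. We do not decide what happens at the critical exponent, and we give no explicit member of $\mathcal A$. The multi-scaling problem beyond sums of tensor products is also left open.

## Appendix A

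We write $X\lesssim Y$ for $X\le CY$, and $\operatorname{avg}_Q$ for the average over $Q$. Constants may depend on fixed parameters, but not on $L$ or $W$.

We use the large sieve inequality in the following form. Suppose each unit cube contains at most $K$ of the finitely many points $\lambda_\nu\in\mathbb R^n$, counted with multiplicity. Then, for vectors $c_\nu$ in a Hilbert space and any cube $Q$ of side at most $4$,
$$\int_Q\Big\|\sum_\nu c_\nu e(\lambda_\nu\cdot x)\Big\|^2dx\lesssim K\sum_\nu\|c_\nu\|^2.\tag{A.1}$$
To prove it, majorize $1_Q$ by a translate of a fixed integrable function with compactly supported Fourier transform, and expand the square.

### A.1 An estimate for consecutive scales

For an integer $L\ge2$ and $2\le p<\infty$, put
$$[h]=\|h\|_p+a^{-4L}\|\nabla h\|_2+a^L\|\hat h\|_{L^2(|\xi|\le a^L)} .$$

**Lemma 1.** *Let $h\in C^1$ be supported in a cube of side $2$, and form $h_{j,k}$ with a translation step $\beta\in[1,2]$. Then*
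$$\sum_{j=0}^L\sum_k|\langle f,h_{j,k}\rangle|^2\lesssim L^{2\sigma}[h]^2\|f\|_2^2$$
*with $\sigma=1/2$. If $p>2$ and $a\in\mathcal A$, this holds for every $\sigma>1/4$. The constant does not depend on $\beta$ or on the position of the cube.*

*Proof.* At each scale the supports have bounded overlap, which gives the first assertion. For the second, assume $[h]=1$. We shall choose $s\in(2,p)$ close to $2$. Let $q<2$ be its conjugate exponent.

**Step 1: passing to positive operators.** Let $B$ be the cube of side $a^{-L}$ centred at $0$, and let $H=L^2(B)$ with normalized measure. For a function $g$, put $g^\sharp(x)=g(x+\cdot)|_B\in H$. Fubini's theorem and Jensen's inequality give
$$\langle f,g\rangle=\int\langle f^\sharp,g^\sharp\rangle_H\,dx,\qquad \|g^\sharp\|_{L^r(H)}\le\|g\|_r\quad(r\ge2).$$

For $v\in H$, let $\Pi(v)$ be the positive operator $u\mapsto\langle u,v\rangle v/\|v\|$, with $\Pi(0)=0$. In the Hilbert–Schmidt norm,
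$$\|\Pi(v)\|_{HS}=\|v\|,\qquad\|\Pi(v)-\Pi(v')\|_{HS}\le3\|v-v'\|.\tag{A.2}$$

Write $f^\sharp=Fw$ with $F=\|f^\sharp\|_H$ and $\|w\|_H\le1$. By Cauchy–Schwarz,
$$|\langle f,h_{j,k}\rangle|^2\le\Big(\int F\,\|h_{j,k}^\sharp\|_H\Big)\Big(\int F\,\langle\Pi(h^\sharp_{j,k})w,w\rangle\Big).\tag{A.3}$$

Let $\mathcal Q_j$ be the partition of $\mathbb R^n$ into dyadic cubes with side in $[a^{-j},2a^{-j})$. On $Q\in\mathcal Q_j$, put $\alpha_j=(\operatorname{avg}_{7Q}F^q)^{1/q}$. The function $h^\sharp_{j,k}$ is supported in a cube of side $3a^{-j}$. By Hölder's inequality, the first factor in (A.3) is $\lesssim a^{-jn/2}\alpha_j(x)$ for every $x$ in that cube.

Let $\alpha^*_j=\max_{0\le i\le j}\alpha_i$, $\alpha^*_{-1}=0$, and $\delta_i=\alpha^*_i-\alpha^*_{i-1}\ge0$. Each $\delta_i$ is constant on the cubes of $\mathcal Q_i$. Define
$$\Phi_j=a^{-jn/2}\sum_k\Pi(h^\sharp_{j,k}),\qquad Y_i=\Big\|\sum_{j=i}^L\Phi_j\Big\|_{op}.$$
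Since $\alpha_j\le\sum_{i\le j}\delta_i$ and $\Phi_j\ge0$,
$$\sum_{j=0}^L\sum_k|\langle f,h_{j,k}\rangle|^2\lesssim\sum_{i=0}^L\int\delta_iFY_i .\tag{A.4}$$

It suffices to prove
$$(\operatorname{avg}_QY_i^s)^{1/s}\lesssim L^{2\sigma}\qquad(Q\in\mathcal Q_i).\tag{A.5}$$
Indeed, Hölder's inequality on each $Q$ then bounds (A.4) by
$$CL^{2\sigma}\sum_i\int\delta_i\alpha_i\le CL^{2\sigma}\|\alpha_L^*\|_2^2 .$$
The Hardy–Littlewood maximal theorem gives $\|\alpha_L^*\|_2\lesssim\|F\|_2=\|f\|_2$, because $q<2$.

**Step 2: Fourier expansion.** Let $v_j(z)\in H$ be the function $y\mapsto h(z+a^jy)$. For $j\le L$, the map $v_j$ is supported in a cube of side $3$. We have
$$\Phi_j(x)=\Theta_j(a^jx),\qquad \Theta_j(z)=\sum_k\Pi(v_j(z-\beta k))=\sum_{\kappa\in\mathbb Z^n}c_{j,\kappa}\,e(\kappa\cdot z/\beta).$$
By (A.2) and bounded overlap, averages over a period satisfy
$$\operatorname{avg}\|\Theta_j\|_{HS}^p\lesssim1,\qquad \operatorname{avg}\|\Theta_j(\cdot+y)-\Theta_j\|_{HS}^2\lesssim a^{8L}|y|^2\quad(|y|\le1).$$
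Parseval's identity, with $y\to0$, yields
$$\sum_\kappa\|c_{j,\kappa}\|_{HS}^2\lesssim1,\qquad\sum_\kappa|\kappa|^2\|c_{j,\kappa}\|_{HS}^2\lesssim a^{8L}.\tag{A.6}$$

Fix $Q\in\mathcal Q_i$. For $j\ge i$, the average over $Q$ of a nonnegative $\beta a^{-j}\mathbb Z^n$-periodic function is at most a constant times its average over a period. Hence
$$(\operatorname{avg}_QY_i^p)^{1/p}\lesssim L.\tag{A.7}$$

**Step 3: the mean square of $Y_i$.** We split the Fourier series into three ranges.

*The range $|\kappa|>a^{5L}$.* By (A.6), these terms contribute $O(La^{-L})$ to $(\operatorname{avg}_QY_i^2)^{1/2}$.

*The terms $\kappa=0$.* For a unit vector $u\in H$,
$$0\le\langle c_{j,0}u,u\rangle\le\int|\langle v_j(z),u\rangle|\,dz\lesssim\Big(\int|\hat h(\xi)|^2\,\big|\operatorname{avg}_{y\in B}e(a^j\xi\cdot y)\overline{u(y)}\big|^2d\xi\Big)^{1/2}.$$
The last step uses Cauchy–Schwarz and Plancherel's theorem.

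If $|\xi|\ge a^L$, the points $a^{j-L}\xi$, $j\ge0$, are $(a-1)$-separated. The dual form of (A.1) then bounds the sum over $j$ of the squared averages by a constant. For other $\xi$ that sum is at most $L+1$. Thus
$$\sum_{j=0}^L\langle c_{j,0}u,u\rangle^2\lesssim1+La^{-2L}\lesssim1 .$$
By Cauchy–Schwarz, $\|\sum_{j=i}^Lc_{j,0}\|_{op}\lesssim L^{1/2}$.

*The range $0<|\kappa|\le a^{5L}$.* The scale $j=i$ contributes $O(1)$. Group the other scales according to $j-i\in[W,2W)$, where $W=1,2,4,\dots$ and $W\le L$.

Substitute $x=\beta a^{-i}x'$. The cube $Q$ now has side in $[1/2,2]$, and the frequencies are $a^{j-i}\kappa$. A unit cube contains at most $2^n$ of them for each $j$. Every $\kappa$ has a nonzero coordinate, so at most $nN_a(W,L')$ scales of the group have a frequency in that cube, where $L'=L+\lceil5L\log a\rceil$.

By (A.1), (A.6) and $a\in\mathcal A$, the mean square Hilbert–Schmidt norm of the group is
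$$\lesssim\frac{L^{1+\epsilon}}W\cdot W=L^{1+\epsilon}.$$

There are $O(\log L)$ groups. The three ranges together give $(\operatorname{avg}_QY_i^2)^{1/2}\lesssim L^{1/2+\epsilon}$ for every $\epsilon>0$. Interpolating with (A.7), for small $\epsilon$ and $s$ close enough to $2$, proves (A.5). ∎

### A.2 Proof of Theorem 1 and the Corollary

Since $\|g\|_{(p)}$ increases with $p$, we may assume $p<\infty$. Put
$$S_b(g;f)=\Big(b^n\sum_{j,k}|\langle f,g_{j,k}\rangle|^2\Big)^{1/2},\qquad S_0(g;f)=\Big(\int|\hat f|^2G_g\Big)^{1/2},$$
$$\|g\|_*=\sup\{S_b(g;f):\ 0<b\le1,\ \|f\|_2=1\}.$$
These quantities are subadditive in $g$. By Fatou's lemma, $\|\cdot\|_*$ is also subadditive over series converging in $L^2$.

Plancherel's theorem gives
$$S_0(g;f)^2=\sum_j\int|\langle f,a^{jn/2}g(a^j\cdot-x)\rangle|^2dx .$$
The integrands are continuous, and $S_b(g;f)^2$ is the corresponding Riemann sum. Hence $S_0(g;f)\le\|g\|_*\|f\|_2$ by Fatou's lemma. If $\hat g$ is bounded and supported in $|\xi|<1/(2b)$, Parseval's identity for Fourier series gives $S_b(g;f)=S_0(g;f)$.

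Choose a smooth $\phi$ with $0\le\phi\le1$, equal to $1$ on $|\xi|\le1$ and to $0$ on $|\xi|\ge2$. Let $P_L$ be the Fourier multiplier with symbol $\phi(a^{-2L}\xi)$. For $b<a^{-2L}/4$, the preceding facts give
$$|S_b(\psi;f)-S_0(\psi;f)|\le2\|\psi-P_L\psi\|_*\|f\|_2 .\tag{A.8}$$
The infimum and supremum of $S_0(\psi;f)^2$ over unit vectors are $m(\psi,a)$ and $M(\psi,a)$. The theorem therefore follows once we show that $\|\psi-P_L\psi\|_*\to0$. Below, $L$ is large.

**The term $\psi_0$.** Let $g$ be the part of $\psi_0-P_L\psi_0$ with spectrum in $a^i\le|\xi|<a^{i+1}$, where $i\ge2L$. Then
$$b^n\sum_k|\langle f,g_{0,k}\rangle|^2=\int_{[0,1/b]^n}\Big|\sum_\kappa(\hat f\,\overline{\hat g})(\xi+\kappa/b)\Big|^2d\xi\lesssim a^{in}\|\hat g\|_\infty^2\int_{a^i\le|\xi|<a^{i+1}}|\hat f|^2 ,$$
since the inner sum has $O(a^{in})$ nonzero terms. Different scales involve disjoint annuli, so $\|g\|_*\lesssim a^{-i\delta}$. Summing gives $\|\psi_0-P_L\psi_0\|_*\lesssim a^{-2L\delta}$.

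**The term $\psi_1$.** Translations have norm at most $2^n$ for $\|\cdot\|_{(p)}$, so $\|K*g\|_{(p)}\lesssim\|K\|_1\|g\|_{(p)}$. The kernel of $P_L$ has integral $1$, bounded $L^1$ norm, and mass $O(a^{-L})$ outside $|y|\le a^{-L}$. Therefore $\|\psi_1-P_L\psi_1\|_{(p)}\lesssim L^{-\gamma}$.

Let $g=(P_{2L}-P_L)\psi_1$. Its spectrum lies in $a^{2L}\le|\xi|\le2a^{4L}$, and
$$\|g\|_{(p)}\lesssim L^{-\gamma},\qquad\|\nabla g\|_{(p)}\lesssim a^{4L}L^{-\gamma}.$$
Also $g=\operatorname{div}U$ with $\|U\|_{(p)}\lesssim a^{-2L}L^{-\gamma}$. To obtain $U$, apply to $g$ the multiplier
$$\big(1-\phi(2a^{-2L}\xi)\big)\frac{\xi}{2\pi i|\xi|^2}.$$
Decomposition into dyadic annuli shows that its kernel has $L^1$ norm $O(a^{-2L})$.

Take a smooth partition of unity $\chi_z=\chi(\cdot-z)$, $z\in\mathbb Z^n$, with $\chi$ supported in $[-1,1]^n$. Since $\chi_zg=\operatorname{div}(\chi_zU)-\nabla\chi_z\cdot U$,
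$$\|\widehat{\chi_zg}\|_{L^2(|\xi|\le a^L)}\lesssim a^L\|U\|_{L^2(z+[-1,1]^n)} .$$
Consequently $\sum_z[\chi_zg]\lesssim L^{-\gamma}$.

Choose $\sigma<\gamma$ for which Lemma 1 holds. Given $b\le1$, put $N=\lceil1/b\rceil$ and $\beta=Nb\in[1,2]$. The lattice $b\mathbb Z^n$ is a union of $N^n\le(2/b)^n$ cosets of $\beta\mathbb Z^n$. Apply Lemma 1 to the corresponding translates of each $\chi_zg$, and use the triangle inequality in $z$. This gives
$$b^n\sum_{j=0}^L\sum_k|\langle f,g_{j,k}\rangle|^2\lesssim L^{2(\sigma-\gamma)}\|f\|_2^2 .$$

By dilation, the same bound holds for the scales $j_0\le j\le j_0+L$. These scales only involve $\hat f$ on the annulus $a^{j_0+2L}\le|\xi|\le2a^{j_0+5L}$. For $j_0\in(L+1)\mathbb Z$ these annuli have bounded overlap. Hence $\|g\|_*\lesssim L^{\sigma-\gamma}$. Summing over $L,2L,4L,\dots$ gives
$$\|\psi_1-P_L\psi_1\|_*\lesssim L^{\sigma-\gamma}\to0 .$$
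This proves Theorem 1. ∎

**The Corollary.** Define $S_b$, $S_0$ and $\|\cdot\|_*$ for the multi-scaling family, with $\det T$ in place of $b^n$ and $b\in(0,1]^n$. The analysis operator of a tensor product is the tensor product of the analysis operators. Thus $\|g_1\otimes\dots\otimes g_n\|_*\le\prod_i\|g_i\|_*$.

For each one-dimensional factor $g$, the proof above gives $\|g-P_Lg\|_*\to0$. Also $\|P_Lg\|_*<\infty$. Indeed, the family with step $b\le1$ is contained in the family with step $b/N$, and $S_{b/N}(P_Lg;f)=S_0(P_Lg;f)$ for a fixed large integer $N$.

Applying $P_L$ to every factor therefore gives band-limited functions that converge to $\psi$ in $\|\cdot\|_*$. The argument for (A.8) applies unchanged. ∎

### A.3 Proof of Theorem 2

Fix an interval $I=[a_0,a_1)$ with $a_0>1$ and $|I|\le1$. Let $\rho=\min(1/2,(a_0-1)/2)$, and let $\Omega$ be the open $\rho$-neighbourhood of $I$ in $\mathbb C$.

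For a nonzero integer polynomial $P=c\prod(x-z)$, let
$$\mu(P)=\log|c|+\sum_z\log^+|z|$$
be its logarithmic Mahler measure. It is nonnegative and additive. By Landau's inequality, it is at most the logarithm of the Euclidean norm of the coefficients. Each root in $\Omega$ contributes at least $\log(1+\rho)$ to it.

#### A.3.1 Small values of integer polynomials

If $P$ is a squarefree integer polynomial of degree $d$, and $Z$ is any set of its roots in $\Omega$, then
$$\sum_{z,z'\in Z,\ z\ne z'}\log\frac1{|z-z'|}\lesssim d\,(\mu(P)+\log d).\tag{A.9}$$
To see this, start from $1\le|\operatorname{disc}P|=|c|^{2d-2}\prod_{z\ne z'}|z-z'|$ and bound the factors not appearing in (A.9):

- The leading factor is at most $e^{2d\mu(P)}$.
- The pairs with both roots outside $Z$ contribute at most $d^de^{2d\mu(P)}$, by Hadamard's inequality for the Vandermonde determinant.
- The mixed pairs contribute at most $4^{d|Z|}e^{2d\mu(P)}$, and $|Z|\lesssim\mu(P)$.

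For positive integers $d,h$, let $Z_{d,h}$ consist of the roots in $\Omega$ of all nonzero integer polynomials with degree at most $d$ and $\mu\le h$. Apply (A.9) to the squarefree part of a product of two such polynomials. It shows that $Z_{d,h}$ is $\exp(-Cdh\log2d)$-separated. Hence $\#Z_{d,h}\le\exp(C'dh\log2d)$.

Define
$$I_K=\{x\in I:\ \operatorname{dist}(x,Z_{d,h})\ge\exp(-Kdh\log2d)\ \text{ for all }d,h\ge1\}.$$
Summing over $d,h$ shows that $|I\setminus I_K|\to0$ as $K\to\infty$. It suffices to prove the theorem for almost every $a\in I_K$. Fix $K$; constants may now depend on $I$ and $K$.

**Lemma 2.** *Let $J\subset I$ be an interval of length $e^{-\ell}$ that meets $I_K$. If $d\ge2$ and $P\ne0$ is an integer polynomial of degree at most $d$, then*
$$-\log\sup_J|P|\le Cd+C\sqrt{\ell\,d\,\mu(P)\log d}.$$

*Proof.* Fix $x_0\in J\cap I_K$ and put $u(z)=\min(\ell,\log^+(\rho/|z-x_0|))$. We have
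$$\operatorname{avg}_{x\in J}\log|x-z|\ge\log\max(|J|,|z-x_0|)-C\ge-u(z)-C .$$
So $-\log\sup_J|P|\le Cd+\sum_zu(z)$, where the roots are counted with multiplicity.

Consider an irreducible factor of $P$, of degree $d'$ and measure $\mu'$, whose set $Z$ of roots with $u>0$ is nonempty. Then $Z\subset\Omega$ and $\mu'\gtrsim1$. Put $D=d'\mu'\log d$.

For $z,z'\in Z$ we have $|z-z'|\le e^{-\min(u(z),u(z'))}$. By (A.9),
$$\sum_{z\ne z'}\min(u(z),u(z'))\lesssim D .$$
The definition of $I_K$ gives $\max_Zu\lesssim D$. Every other term of $\sum_Zu(z)$ occurs in the last display, paired with a root at which $u$ is largest. So that display remains true when the diagonal is included.

Let $\nu(t)=\#\{z\in Z:u(z)>t\}$. Then
$$\Big(\sum_Zu(z)\Big)^2=\Big(\int_0^\ell\nu\Big)^2\le\ell\int_0^\ell\nu^2=\ell\sum_{z,z'}\min(u(z),u(z'))\lesssim\ell D .$$
Sum the square roots over the factors of $P$, with multiplicity, and use $\sum\sqrt{d'\mu'}\le\sqrt{d\,\mu(P)}$. ∎

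#### A.3.2 Short lattice vectors

Let $W$ be large, and set
$$R=\tfrac14W\log a_0,\qquad d=\lfloor W/(\log W)^3\rfloor .$$
Thus $R/(d\log d)\gtrsim(\log W)^2$.

Take an integer $m$ with $5\le m\le d$ and distinct exponents $s_1,\dots,s_m\in\{1,\dots,d\}$. Put $v(x)=(x^{s_1},\dots,x^{s_m})$ and $\eta=e^{-mR}$. Let $\pi_x$ be the orthogonal projection onto $\mathbb Rv(x)$. Define a Euclidean norm on $\mathbb R^m$ by
$$|k|_x^2=e^{2R}\big(|k-\pi_xk|^2+\eta^2|\pi_xk|^2\big).$$

**Lemma 3.** *The set of $x\in I_K$ for which some $k\in\mathbb Z^m\setminus\{0\}$ has $|k|_x<e^{-R}$ has measure at most $8d^2\delta$, where*
$$\delta=\exp\Big(-\frac{cmR}{d\log d}\Big).$$
*The constant $c>0$ and the required size of $W$ depend only on $I$ and $K$.*

*Proof.* All sublattices $\Gamma\subset\mathbb Z^m$ considered are primitive, meaning that $\Gamma=\mathbb Z^m\cap\operatorname{span}\Gamma$. Let $\Gamma$ have rank $r\ge1$ and ordinary covolume $|\Gamma|\ge1$. Let $\theta(x)$ be the distance from $v(x)/|v(x)|$ to $\operatorname{span}\Gamma$. The covolume of $\Gamma$ for $|\cdot|_x$ is
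$$V_\Gamma(x)=e^E\sqrt{\eta^2+(1-\eta^2)\theta(x)^2},\qquad E=rR+\log|\Gamma| .$$
In particular, $V_{\mathbb Z^m}=1$ and
$$\max(\eta,\theta)\le e^{-E}V_\Gamma\le\eta+\theta.\tag{A.10}$$
We also set $V_{\{0\}}=1$.

**Step 1: chains of sublattices.** Call $\Gamma$ *small on $J$* if $\sup_JV_\Gamma\le1$. We assign a chain of sublattices to each dyadic subinterval $J$ of $I$. Begin with the chain of the parent of $J$, or with $\{0\}\subset\mathbb Z^m$ if $J=I$. Add, one at a time, sublattices that are small on $J$ and comparable under inclusion with every current member. Stop when none remains.

For each fixed rank, the intervals at which a sublattice of that rank is added are disjoint. A sublattice added at $J\ne I$ is not small on the parent of $J$.

If $\Gamma$ is added at $J$, put
$$X(J,\Gamma)=\{x\in J\cap I_K:\ V_\Gamma(x)<e^{-R}\}.$$
Suppose $x\in I_K$ lies in none of these sets. The chains of the intervals containing $x$ eventually stabilize. Members of the final chain satisfy $e^{-R}\le V_\Gamma(x)\le1$. Any other sublattice comparable with all of them is small on no dyadic interval containing $x$, so it has $V_\Gamma(x)\ge1$ by continuity.

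Given $k\ne0$, let $\Gamma$ be the largest member of the final chain not containing $k$. Let $\Gamma'=\mathbb Z^m\cap\operatorname{span}(\Gamma,k)$. Then $\Gamma'$ is comparable with all members, and
$$e^{-R}\le V_{\Gamma'}(x)\le V_\Gamma(x)|k|_x\le|k|_x .$$
There are at most $d$ ranks, so it remains to prove $|X(J,\Gamma)|\le8d\delta|J|$.

Assume that $X=X(J,\Gamma)$ is nonempty. Write $|J|=e^{-\ell}$, and note that $1\le r<m$. By (A.10),
$$\eta<e^{-E-R},\qquad R\le E\le mR,\qquad\theta\le e^{-E}\text{ on }J,\qquad\theta<e^{-E-R}\text{ on }X .$$
For $u\perp\Gamma$, the polynomial $P_u(x)=u\cdot v(x)$ satisfies
$$|P_u(x)|\le e^{Cd}|u|\,\theta(x)\qquad(x\in I).\tag{A.11}$$

**Step 2: the interval $J$ is short.** The lattice $\Gamma^\perp\cap\mathbb Z^m$ has rank $m-r$ and covolume $|\Gamma|$. Moreover,
$$\log|\Gamma|=E-rR\le(m-r)E/m .$$
Minkowski's theorem gives a nonzero vector $u$ in this lattice with $|u|\le\sqrt m\,e^{E/m}$.

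For large $W$, we get $\mu(P_u)\le2E/m$, since $m\log m\le R\le E$. By (A.11), $\sup_J|P_u|\le e^{-E/2}$. As $d=o(E)$, Lemma 2 yields
$$\ell\gtrsim\frac{Em}{d\log d}.\tag{A.12}$$
In particular, $\ell$ is large and $J\ne I$.

**Step 3: few zeros lie near $J$.** The parent of $J$ contains a point $x_1$ with $V_\Gamma(x_1)>1$. By (A.10), $\theta(x_1)\ge e^{-E}/2$. Now choose a real unit vector $u\perp\Gamma$ such that
$$|P_u(x_1)|=|v(x_1)|\,\theta(x_1)\ge e^{-E}/2 .$$
We have $|P_u|\le e^{Cd}$ on the disc of radius $1$ about $x_1$. By Jensen's formula, the number $\nu$ of zeros within $e^{-\ell/2}$ of $x_1$ satisfies $\nu\ell/2\le2E$. Hence (A.12) gives
$$\nu\lesssim\frac{d\log d}m .$$

Let $x\in X$. By (A.11),
$$\prod_z\frac{|x-z|}{|x_1-z|}=\frac{|P_u(x)|}{|P_u(x_1)|}\le2e^{Cd-R}.$$
Since $|x-x_1|\le2e^{-\ell}$, each zero farther than $e^{-\ell/2}$ from $x_1$ contributes a factor of at least $1/2$. The product over the $\nu$ nearby zeros is therefore at most $e^{-R/2}$.

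Thus $\nu\ge1$, and some zero satisfies $|x-z|\le e^{-R/(2\nu)}|x_1-z|\le\delta|x_1-z|$. As $\delta\le1/2$, this implies $|x-z|\le4\delta|J|$. There are at most $d$ zeros, so $|X|\le8d\delta|J|$. ∎

#### A.3.3 Completion of the proof

For each $m$ there are at most $d^m$ choices of exponents. For a given large $W$, the union of all the sets in Lemma 3 has measure at most
$$\sum_{m=5}^d8d^{m+2}\exp(-c'm\log^2W)\le W^{-2}.$$
By the Borel–Cantelli lemma, almost every $a\in I_K$ avoids these sets for all large $W$.

Fix such $a$ and $W$. Let $L\ge W$ and $t\in\mathbb R$, and put $m=\lceil L/R\rceil+4$. Suppose that a block $[j_0,j_0+d)$, with $j_0\ge W$ an integer, contains $m$ indices $j$ such that
$$|t-a^jk_j|\le1,\qquad k_j\in\mathbb Z,\quad0<|k_j|\le e^L .$$
Then $m\le d$. Use the exponents $j_0+d-j$ in Lemma 3.

Each coordinate of $k=(k_j)$ differs from the corresponding coordinate of $ta^{-j_0-d}v(a)$ by at most $a^{-W}\le e^{-4R}$. Also $\eta e^L\le e^{-4R}$. Hence
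$$|k|_a\le\sqrt{2m}\,e^{-3R}<e^{-R},$$
a contradiction.

Covering $[W,2W)$ by such blocks gives
$$N_a(W,L)\le m(W/d+1)\lesssim(L/W)\log^3W .$$
For the finitely many remaining values of $W$, use $N_a(W,L)\le W$. ∎

### A.4 Proof of Theorem 3

Let $\mathcal X$ be the closed subspace of real functions in $\Lambda_{p,\gamma}$ that are supported in $[-1,1]^n$ and have integral zero.

Any $g\in L^2$ with this support and integral zero satisfies $M(g,a)\lesssim\|g\|_2^2$. For the terms of $G_g(\xi)$ with $|a^j\xi|\le1$, use $|\hat g(\zeta)|\lesssim|\zeta|\|g\|_2$. For the others, use the dual form of (A.1). By rescaling, $M(g,a)$ is finite for any compact support.

It follows that $m(g,a)^{1/2}$ is a Lipschitz function on $\mathcal X$, so (2.1) defines an open subset of $\mathcal X$. This subset is nonempty. It contains $\Delta\chi$, where $\chi$ is a fixed real smooth function supported in $[-1,1]^n$ with $\int\chi=1$.

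Write $B_b(g)$ for the upper bound of the family generated by $g$. We shall show that, for each fixed $b>0$,
$$\sup_{0\ne g\in\mathcal X}B_b(g)^{1/2}/\|g\|_{\mathcal X}=\infty.\tag{A.13}$$
By the Banach–Steinhaus theorem, applied to finite sets of coefficients, $\{g:B_b(g)=\infty\}$ is then residual. The intersection over rational $b$ is dense and meets the open set above, which proves the theorem.

We use the following consequence of $\|g(\cdot+y)-g\|_p\le\min(2\|g\|_p,|y|\|\nabla g\|_p)$. For $g\in\mathcal X$ and $L\ge1$,
$$\|g\|_p\lesssim1,\quad\|\nabla g\|_p\le e^L\quad\Longrightarrow\quad\|g\|_{\mathcal X}\lesssim L^\gamma.\tag{A.14}$$
Fix a positive integer $q$ with $A=a^q>4$, and let $W$ be large. Constants may depend on $b$.

**Case 3.** Take a real smooth $\varphi$ supported in $1/2\le|x|\le1$, with integral zero and $\|\varphi\|_2=1$. Put
$$g(x)=W^{-1/2}\sum_{r=1}^WA^{rn/2}\varphi(A^rx).$$
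The summands have disjoint supports. So $\|g\|_2=1$ and $\langle g,g_{qj,0}\rangle=1-j/W$ for $0\le j\le W$. Hence $B_b(g)\gtrsim W$, while $\|g\|_{\mathcal X}\lesssim W^\gamma$ by (A.14). This proves (A.13) for $\gamma<1/2$.

**A construction for cases 1 and 2.** Suppose that $\tau\ge e^W$ satisfies
$$\operatorname{dist}(\tau A^s,\mathbb Z)<A^{-2W}\qquad(1\le s\le W).\tag{A.15}$$
Put $t=\tau/b$ and
$$g(x)=\chi(x)\Big(\operatorname{Im}\prod_{r=1}^W\big(1+iW^{-1/2}\cos(2\pi tA^rx_1)\big)-c_0\Big),$$
with $c_0$ chosen so that $\int g=0$.

The product has modulus at most $\sqrt e$. Its imaginary part has frequencies $t\sum\epsilon_rA^r$, with $\epsilon_r\in\{0,\pm1\}$, and has no constant term. The moduli of its coefficients sum to at most $e^{\sqrt W}$. Since $A>4$, the numbers $\sum_{r=1}^{2W}\epsilon_rA^r$ are $1$-separated. Using $|\hat\chi(\xi)|\lesssim|\xi|^{-1}$, we obtain $c_0=O(e^{\sqrt W-W})$ and
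$$\hat g(tA^s,0,\dots,0)=\tfrac12W^{-1/2}\,1_{\{s\le W\}}+O(e^{\sqrt W-W})\qquad(1\le s\le2W).$$
By (A.14), $\|g\|_{\mathcal X}\lesssim(\log\tau)^\gamma$.

Let $f(x)=\sum_{r=W+1}^{2W}e(tA^rx_1)$ on $[-2,2]^n$, and let $f=0$ elsewhere. By (A.1), $\|f\|_2^2\lesssim W$. For $W/2\le j\le W$ and $|bk|_\infty\le A^j$, the support of $g_{qj,k}$ lies in $[-2,2]^n$. Therefore
$$\langle f,g_{qj,k}\rangle=A^{-jn/2}\sum_{s=W+1-j}^{2W-j}e(\tau A^sk_1)\,\overline{\hat g(tA^s,0,\dots,0)} .$$
Exactly $j$ terms have $s\le W$, and for these $e(\tau A^sk_1)=1+O(A^{-W})$ by (A.15). Thus $|\langle f,g_{qj,k}\rangle|^2\gtrsim A^{-jn}W$.

There are $\gtrsim A^{jn}$ admissible $k$ at each of $\gtrsim W$ scales. So $B_b(g)\gtrsim W$, and
$$B_b(g)^{1/2}/\|g\|_{\mathcal X}\gtrsim W^{1/2}(\log\tau)^{-\gamma}.\tag{A.16}$$

**Case 1.** Apply Dirichlet's simultaneous approximation theorem to the $W$ numbers $\lceil e^W\rceil A^s$. It gives a positive multiple $\tau$ of $\lceil e^W\rceil$ that satisfies (A.15) and has $\log\tau\lesssim W^2$. The right side of (A.16) is then unbounded for $\gamma<1/4$.

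**Case 2.** Let $A$ be algebraic of degree $D$. Choose an integer $N\ge3$ such that $NA$ is an algebraic integer. For $1\le s\le W$, the number $N^WA^s$ is an integer combination of $1,NA,\dots,(NA)^{D-1}$, with coefficients of size at most $e^{CW}$.

Dirichlet's theorem for these $D$ numbers gives a positive multiple $\tau$ of $N^W$ that satisfies (A.15) and has $\log\tau\lesssim W$. Thus (A.13) holds for $\gamma<1/2$.

Finally, fix $q$. Consider the $a>4^{1/q}$ for which (A.15) has a solution $\tau\in[e^W,W^W]$ for infinitely many $W$. They form a $G_\delta$ set containing every algebraic number in that interval. The union of these sets over $q$ is residual in $(1,\infty)$. For its members, (A.16) again gives (A.13) whenever $\gamma<1/2$. ∎

## References

[1] Thesis on wavelet-based networks and nonlinear adaptive control, Chapter 2, "Multidimensional Wavelets and Function Approximation," Theorems 1 and 2.

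[2] T. Kugarajah and Q. Zhang, Multidimensional wavelet frames, *IEEE Trans. Neural Networks* 6 (1995).

[3] I. Daubechies, The wavelet transform, time-frequency localization and signal analysis, *IEEE Trans. Inform. Theory* 36 (1990), 961–1005.

[4] P. G. Casazza and O. Christensen, Weyl–Heisenberg frames for subspaces of $L^2(\mathbb R)$, *Proc. Amer. Math. Soc.* 129 (2001), 145–154.

[5] J. Lemvig and J. T. van Velthoven, Criteria for generalized translation-invariant frames, arXiv:1704.06510.

[6] C. K. Chui and X. Shi, Inequalities of Littlewood–Paley type for frames and wavelets, *SIAM J. Math. Anal.* 24 (1993), 263–277.

[7] B. Han, Compactly supported tight wavelet frames and orthonormal wavelets of exponential decay with a general dilation matrix, *J. Comput. Appl. Math.* 155 (2003).

[8] R.-Q. Jia, Bessel sequences in Sobolev spaces, *Appl. Comput. Harmon. Anal.* 20 (2006).

[9] H.-Q. Bui and R. S. Laugesen, Frequency-scale frames and the solution of the Mexican hat problem, *Constr. Approx.* 33 (2011), 163–189.

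[10] A. Benavente, O. Christensen, M. Hasannasab, H. O. Kim, R. Y. Kim and F. D. Kovac, Approximately dual pairs of wavelet frames, arXiv:2107.03938.

[11] V. F. Gaposhkin, Lacunary series and independent functions, *Russian Math. Surveys* 21 (1966).

[12] I. Berkes, On the convergence of $\sum c_nf(nx)$ and the Lip 1/2 class, *Trans. Amer. Math. Soc.* 349 (1997).

[13] D. Y. Kleinbock and G. A. Margulis, Flows on homogeneous spaces and Diophantine approximation on manifolds, *Ann. of Math.* 148 (1998).

[14] V. G. Sprindžuk, *Mahler's Problem in Metric Number Theory*, American Mathematical Society, 1969.

[15] A. Ron and Z. Shen, Affine systems in $L_2(\mathbb R^d)$: the analysis of the analysis operator, *J. Funct. Anal.* 148 (1997).

[16] A. Zygmund, *Trigonometric Series*, 2nd ed., Cambridge University Press, 1959.
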